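# Recount Voting: A Sharp Root-Exponential Law for the Guaranteed Accuracy of Early Stopping on Smooth Question Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-guided early stopping saves calls to a language model, but its error bound requires confidences that are calibrated on every question. We ask what can be guaranteed from *population-level* calibration of a single call, together with unlabeled response statistics. Fix finitely many confidence levels and a finite answer list that contains the truth. Let $V$ be the best accuracy that can be guaranteed with unlimited independent calls. Suppose that response distributions have a continuous positive density across questions, and that $V$ lies strictly between the one-call guarantee and 1. We prove that guaranteeing $V-\varepsilon$ takes exactly $(\kappa+o(1))\log^2(1/\varepsilon)$ calls on average, with an explicit constant $\kappa$, whereas a fixed budget takes $\varepsilon^{-1+o(1)}$. The best guarantee available from $B$ calls per question is therefore matched with $(\kappa+o(1))\log^2 B$ calls on average, and no fewer. Our rule draws an answer at random from a confidence-weighted vote and recounts only when that answer is borderline.

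## 1 Introduction

Self-consistency improves a large language model (LLM) by sampling several responses and voting (Wang et al., 2023). Early stopping lowers its cost by spending fewer calls on easy questions (Aggarwal et al., 2023; Li et al., 2024). Confidence-Guided Early Stopping (CGES; Aghazadeh et al., 2025) also weights each response by a confidence score, so that a rare but confident answer can win.

The theory of CGES has two regimes. In the ideal regime, confidences are calibrated on each question and errors are spread uniformly. The stopping threshold then bounds the error probability. In the noisy regime, a drift condition requires the correct answer to have the largest expected weighted score, and this gives consistency without a bound on calls. Neither regime gives an accuracy guarantee for a population in which the model is persistently and confidently wrong on some questions.

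We start from a quantity that is routinely measured: the calibration error of one call, averaged over questions. The *guarantee* of a rule is its lowest accuracy over all assignments of correct answers consistent with that measurement. **How many calls does it take to approach the best possible guarantee?**

With unlimited calls, an optimal rule is randomized. It returns each answer with probability equal to the excess of its weighted score over a cut-off. An answer at distance $x$ above the cut-off takes about $x^{-2}$ calls to tell apart from one below it, but it is drawn only with probability $x$. Checking it only when it is drawn costs about $1/x$, up to a logarithm. Averaging over questions adds a second logarithm. The difficulty is to carry out the check without biasing the draw, which we do with the ballot theorem.

All our results concern finitely many answers and confidence levels, with the truth among the answers. We make three contributions:

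- We introduce **Recount Voting**. On smooth populations with $V<1$, it comes within $\varepsilon$ of the best guarantee $V$ using $(\kappa+o(1))\log^2(1/\varepsilon)$ calls on average (Theorems 3.3 and 3.4).
- If in addition one call is not already optimal, we prove that $\kappa>0$ and that **no sequential rule has a smaller constant**. A fixed budget then needs $\varepsilon^{-1+o(1)}$ calls (Theorem 3.4).
- We identify the excluded case $V=1$. On smooth populations it occurs exactly when calibration forces a reweighted drift condition on almost every question (Proposition 3.2).

## 2 Related Work

Most theory for adaptive self-consistency concerns finding the most likely answer, possibly after weighting (Cordero-Encinar and Duncan, 2025; Huang et al., 2026; Ota et al., 2026). Feng et al. (2025) derive population scaling laws for this task. In their main margin model, the error decays as $B^{-1/2}$ with equal budgets and as $B^{-1}$ with an oracle allocation. Such results certify the mode, which may be wrong. Kuang et al. (2025) derive optimal verifier weights for correctness, assuming independence given the true answer.

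Guarantees of correctness under weaker information are more recent. Liu (2026) bounds the accuracy of binary majority votes from two labeled calls per question. Han et al. (2026) characterize the binary rules that never do worse than one call under average competence. They obtain a deficit of order $B^{-1/2}$ for a fixed collection of questions and a hard total budget. Our setting adds confidence scores and multiple answers, and charges for the expected number of calls.

The closest work is that of Balsubramani and Freund (2015). They solve the minimax game for binary classifiers with known error bounds whose votes are fully observed. Related multiclass formulas are due to Fathony et al. (2016) and Mazuelas et al. (2020). Lemma 3.1 and the formula for $V$ adapt this duality, and the resulting map is the sparsemax of Martins and Astudillo (2016). Our contribution is the cost of the game when the votes must be sampled.

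We also use ideas from Bernoulli factories, which turn coins of unknown bias into coins of a prescribed related bias (Keane and O'Brien, 1994). Nacu and Peres (2005) and Huber (2016) simulate linear functions quickly away from their kinks. Here questions may lie arbitrarily close to a kink, and those questions determine the cost. Comparing one uniform variable with nested bounds follows Łatuszyński et al. (2011). The ballot identity is classical (Takács, 1967), and our stopping boundary resembles that of Lai (1988). The resulting separation parallels the one between polynomial and rational approximation of $|x|$ (Newman, 1964).

## 3 Calibration-Based Approach

### 3.1 Problem Setting and Notations

There are $K\ge2$ candidate answers and a set $\mathcal C$ of $d$ confidence levels. Let $\mathcal P$ be the simplex of distributions on $[K]\times\mathcal C$. A random question is a pair $(P,A)$, where $P\in\mathcal P$ is its response distribution and $A\in[K]$ is its correct answer. Write $\Lambda$ for the law of $P$, which involves no labels. The *hit vector* is
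$$b(c)=\mathbb E[P(A,c)],\qquad c\in\mathcal C .$$
Thus $b(c)$ is the probability that one call on a random question is correct and has confidence $c$.

We use three assumptions.

1. **Repeated sampling.** Given $(P,A)$, the response–confidence pairs $(R_t,C_t)$ are i.i.d. with law $P$.
2. **Population-level calibration.** The hit vector lies in a known compact convex set $\mathcal B\subset\mathbb R^d$.
3. **Smooth population.** $\Lambda$ has a density $f$ that is continuous on $\mathcal P$ and positive on its interior.

An expected calibration error of at most $\eta$ corresponds to
$$\mathcal B=\Big\{b:\sum_c|b(c)-c\,\mathbb P(C_1=c)|\le\eta\Big\}.$$
A reliability diagram with error bars is another example, so the raw score need not itself be a probability.

A *labeling* is a conditional law of $A$ given $P$. It is *admissible* if its hit vector lies in $\mathcal B$.

A *rule* makes $\tau$ calls, where $\tau$ is a possibly randomized stopping time that is almost surely finite for each $P$. It then returns an answer. Let $\delta_a(P)$ be the probability that it returns $a$. Its *cost* is $\mathbb E\tau$, averaged over questions, and its *guarantee* is
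$$G(\delta)=\inf_{\text{admissible labelings}}\mathbb E[\delta_A(P)].$$
Rules may depend on $\Lambda$ and $\mathcal B$. Let $V$ be the supremum of $G$ over all rules, and let $V_B$ be the supremum over rules with $\tau\le B$. We study
$$n^\star(\varepsilon)=\inf\{\mathbb E\tau: G(\delta)\ge V-\varepsilon\}.$$
Logarithms are natural, and $K,d,\Lambda,\mathcal B$ are fixed in all limits.

### 3.2 Minimax Confidence-Weighted Framework

For weights $w\in\mathbb R^d$, define the scores $s_a(P)=\sum_c w(c)P(a,c)$. The *cut-off* $\theta(P)$ is the solution of $\sum_a(s_a-\theta)_+=1$. Put
$$u_a=s_a-\theta,\qquad q_a=(u_a)_+,\qquad \Phi(w)=\min_{b\in\mathcal B}\langle w,b\rangle-\mathbb E\,\theta(P).$$
The *deficit* of a rule relative to $w$ is
$$D(P)=\max_a\big(u_a(P)-\delta_a(P)\big).$$

**Lemma 3.1 (Dual form of the guarantee).** *Under Assumptions 1 and 2, every rule satisfies*
$$G(\delta)=\sup_w\big\{\Phi(w)-\mathbb E D(P)\big\}.\tag{1}$$
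*Moreover, $D\ge0$ and $q_a-D\le\delta_a\le q_a+KD$ for all $a$.*

**Proposition 3.2 (Unlimited calls).** *Under Assumptions 1 and 2, $V=\sup_w\Phi(w)$. If Assumption 3 also holds, then:*

1. *$V=1$ if and only if there is a $w$ such that, under every admissible labeling, $A$ is almost surely the unique maximizer of $s_a(P)$.*
2. *If $V<1$, then $\Phi(w)\to-\infty$ as $\|w\|\to\infty$. In particular, the set $\mathcal W^\star$ of maximizers of $\Phi$ is nonempty and compact.*

**Proof Sketch.** The weights are Lagrange multipliers for the calibration constraint. The two cases depend on whether $\mathcal B$ meets the interior of the set of attainable hit vectors. See Appendix A.

**Interpretation.** The drift condition of CGES says that $A$ uniquely maximizes $s_a$ for $w(c)=\log\frac{c(K-1)}{1-c}$. We study the case $V<1$, where calibration does not force such a condition for any weights.

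To define $\kappa$, take a nonempty $F\subseteq[K]$ and $a\in[K]$, and set
$$\xi_{F,a}(r,c)=w(c)\Big(\mathbf 1\{r=a\}-\frac{\mathbf 1\{r\in F\}}{|F|}\Big)+\frac1{|F|}.$$
Let $m_{F,a}(P)$ and $\sigma^2_{F,a}(P)$ be its mean and variance under $P$. When $q$ has support $F$, we have $u_a=m_{F,a}$.

Call $(F,a)$ a *pair* if $a\in F$ and $|F|\ge2$. For each pair, define
$$O_{F,a}=\{P:u_k>0\text{ for }k\in F\setminus\{a\},\ u_k<0\text{ for }k\notin F\},$$
$$\Gamma_{F,a}=\{P\in O_{F,a}\cap\operatorname{int}\mathcal P:m_{F,a}(P)=0\}.$$
Answer $a$ enters the support of $q$ across the surface $\Gamma_{F,a}$. With gradients and surface measure $dS$ taken within the affine hull of $\mathcal P$, set
$$\kappa(w)=\frac12\sum_{(F,a)}\int_{\Gamma_{F,a}}\frac{\sigma_{F,a}^2\,f}{\|\nabla m_{F,a}\|}\,dS.\tag{2}$$
This is half the density of borderline questions, weighted by the variance of one vote.

### 3.3 Algorithm for Recount Voting

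The algorithm takes weights $w$, a slack $\zeta\in(0,1)$ and a small $\varepsilon>0$. Put $L=\max(1,\|w\|_\infty)$ and $\ell=\log(1/\varepsilon)$. Let $\Delta_1$ be a small constant, specified in Appendix C, and define
$$\Delta_j=2^{1-j}\Delta_1,\qquad n_j=4^{j-1}\lceil4L^2\ell/\Delta_1^2\rceil,\qquad t_0=\lceil250L^2/\zeta^4\rceil .$$
Let $J$ be the first index with $\Delta_J\le\varepsilon^{1/3}$. The *checkpoints* form the set
$$\mathcal N=\{2^i t\,n_1: i\ge0,\ t_0\le t<2t_0\}\cap[1,1/\varepsilon],$$
where $i$ and $t$ are integers. Put $\bar N=\max\mathcal N$ and $\lambda_N=(1+\zeta)\ell-\log N$.

The algorithm draws $U$ uniformly from $[0,1)$ and keeps disjoint sets $I_1,\dots,I_K\subseteq[0,1)$, initially empty. To *extend to $y$* is to enlarge these sets to lengths $y_1,\dots,y_K$, using unassigned points from left to right. If an extension is impossible, the algorithm returns answer 1.

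> **Algorithm 1: Recount Voting**
>
> **Screen.** For $j=1,\dots,J$:
> 1. Make $n_j$ calls, with empirical distribution $\hat P$. Set $\hat u=u(\hat P)$.
> 2. Extend to $(\hat u-6\Delta_j)_+$. If $U\in I_k$ for some $k$, return $k$.
> 3. Call $k$ *borderline* if $|\hat u_k|\le6\Delta_j$. If at most one answer is borderline, go to Draw. Otherwise, if $j=J$, return answer 1.
>
> **Draw.** Make $n=n_j$ fresh calls, with empirical distribution $\hat P'$, and extend to $q(\hat P')$. Let $a$ satisfy $U\in I_a$. If $a$ is not borderline, return it.
>
> **Recount.** Set $F^-=\{k:\hat u_k>6\Delta_j\}$, $F=F^-\cup\{a\}$ and
> $$Y=|I_a\cap[0,U)|,\qquad v=\sigma^2_{F,a}(\hat P)+2\zeta,\qquad r_N=\sqrt{2v\lambda_N/N}.$$
> Continue in batches of $n$ calls, counting the Draw batch as the first. After $t=1,2,\dots$ batches, let $N=nt$ and let $S_t$ be the sum of the $t$ batch means of $\xi_{F,a}$.
> 1. If $S_t\le Y$, reject.
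> 2. Otherwise, if $t\ge t_0$, $N\in\mathcal N$ and $S_t-Y\ge t\,r_N$, accept.
> 3. Otherwise, if $N=\bar N$, reject.
>
> On acceptance return $a$. On rejection return a uniformly random member of $F^-$.

### 3.4 Theoretical Analysis: Recount Voting

**Theorem 3.3 (Accuracy and cost).** *Let Assumption 1 hold, and fix $w$ and $\alpha>0$. For sufficiently small fixed $\zeta$, Algorithm 1 has the following properties as $\varepsilon\to0$.*

1. *It makes at most $2/\varepsilon$ calls, and $\sup_P D(P)=O(\varepsilon^{1/3})$.*
2. *If $\Lambda$ has a continuous density on a neighborhood in $\mathcal P$ of the set $\{P:\min_a|u_a(P)|=0\}$, then*
$$\mathbb ED(P)=O(\varepsilon\ell),\qquad \mathbb E\tau\le(\kappa(w)+\alpha)\,\ell^2 .$$

**Proof Sketch.** Screening reduces the problem to one borderline answer at average cost $O(\ell)$. By the ballot theorem, $(\inf_tS_t)_+$ is an exactly unbiased estimator of that answer's target probability. The same identity bounds the probability that a recount is still running after $N$ calls by about $2\kappa(w)\lambda_N/N$. Summing over $N$ gives the cost. See Appendix C.

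### 3.5 Theoretical Analysis: The Optimal Scaling Law

**Theorem 3.4 (Root-exponential law).** *Let Assumptions 1–3 hold, and suppose $V_1<V<1$. Then $\kappa=\min_{w\in\mathcal W^\star}\kappa(w)$ exists and lies in $(0,\infty)$. There are constants $c_0,c_1>0$ such that, as $\varepsilon\to0$:*

1. *The optimal cost is*
$$n^\star(\varepsilon)=(\kappa+o(1))\log^2(1/\varepsilon).$$
2. *A fixed budget of $\lceil c_1/\varepsilon\rceil$ calls guarantees $V-\varepsilon$. Every rule with $\tau\le B$ that guarantees $V-\varepsilon$ has $B\ge c_0/(\varepsilon\log(1/\varepsilon))$.*
3. *If $\tau$ is random but chosen before sampling, guaranteeing $V-\varepsilon$ requires $\mathbb E\tau\ge c_0/(\sqrt\varepsilon\log(1/\varepsilon))$.*

**Proof Sketch.** By Lemma 3.1, every near-optimal rule imitates $q$ for some near-optimal $w$. At distance $x$ on one side of $\Gamma_{F,a}$, it must return $a$ with probability about $x$. Just across the surface, it must almost never do so. A change of measure shows that this costs about $2\sigma^2\log(x^2/\varepsilon)/x$ calls, and integrating over $x\ge\sqrt\varepsilon$ gives (2). See Appendix D.

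**Corollary 3.5 (Savings at equal guarantee).** *Under the hypotheses of Theorem 3.4, the least average cost of guaranteeing $V_B$ is $(\kappa+o(1))\log^2B$ as $B\to\infty$.*

*Proof.* Part 2 gives $V-V_B=B^{-1+o(1)}$. Apply part 1. ∎

**Interpretation.** With $n$ calls on average, the smallest gap to $V$ is $\exp\{-(1+o(1))\sqrt{n/\kappa}\}$. For a given $\mathcal B$, neither $V$ nor $\kappa$ depends on the numerical values attached to the confidence levels. They therefore compare confidence signals on a common scale, which Aghazadeh et al. (2025) ask for in their discussion of empirical drift.

**Remark 3.6 (Choosing weights without further labels).** Suppose $M\ge2$ independent unlabeled questions have been sampled $k$ times each. Define $\hat\Phi$ by replacing $\mathbb E\theta(P)$ with the average of $\theta$ over their empirical distributions. It is concave. With probability $1-\beta$, every $w$ with $\|w\|_\infty\le L$ satisfies
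$$-\gamma\le\Phi(w)-\hat\Phi(w)\le\gamma+\frac L{\sqrt k},\qquad \gamma=O\bigg(L\sqrt{\frac{d\log M+\log(1/\beta)}{M}}\bigg).$$
Indeed, $\theta$ is 1-Lipschitz in $w$ for the sup norm, so Hoeffding's inequality on a net of mesh $L/M$ bounds the fluctuation. Equation (4) below bounds the bias. By (1) and Theorem 3.3, the maximizer $\hat w$ comes with the guarantee $\hat\Phi(\hat w)-\gamma-O(\varepsilon^{1/3})$, even without Assumption 3.

## 4 Worked Example

Take two answers and one confidence level. Let the probability $p$ of answer 1 be uniform on $[0,1]$, and let the accuracy of one call be $0.74$. For $w\ge1$,
$$\theta=\tfrac12(w-1)+\tfrac12\big(w|2p-1|-1\big)_+,\qquad \Phi(w)=1-\frac w{100}-\frac1{4w}.$$
Since $\Phi$ is concave, the optimal weight is $w=5$ and $V=0.9$. Each of the two switching points has $\sigma^2=6$ and $f/\|\nabla m\|=1/5$. Hence
$$n^\star(\varepsilon)=(1.2+o(1))\log^2(1/\varepsilon).$$

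Majority voting with unlimited calls guarantees only $1-\sqrt{0.02}\approx0.859$. Its worst admissible labeling makes the minority answer correct whenever $|2p-1|<\sqrt{0.02}$. Identifying the mode perfectly therefore does not reach $V$.

## 5 Conclusions

Population-level calibration and unlabeled samples determine a best guaranteed accuracy. On smooth populations with $V_1<V<1$, fixed budgets approach it polynomially, while early stopping approaches it at a root-exponential rate with an explicit optimal constant. The saving comes from drawing an answer first and paying for a long check only when that answer is borderline.

## Limitations

The law concerns the worst admissible labeling, and other rules may be more accurate on the true one. It is asymptotic, with $K$ and $d$ fixed, and the sharp constant assumes that optimal weights are known. The constants in Algorithm 1 are large, and we report no experiments. The saving is in average calls, since rare long runs are unavoidable by Theorem 3.4. Assumption 3 excludes populations with atoms, although Theorem 3.3 allows atoms at questions where no score equals the cut-off. We do not treat open-ended answer sets or a correct answer missing from the list.

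## A Full Proof of Lemma 3.1 and Proposition 3.2

For nonempty $F$, let $\theta_F=(\sum_{a\in F}s_a-1)/|F|$, so that $m_{F,a}=s_a-\theta_F$. We have $\sum_{a\in F}(s_a-\theta)\le1$, with equality when $F$ is the support of $q$. Hence
$$\theta=\max_F\theta_F.\tag{3}$$
As a function of $s$, the cut-off is therefore convex and 1-Lipschitz in the sup norm, and $u$ is 2-Lipschitz.

**Step 1 (Duality).** Labelings $\pi$ form a convex, weak-$*$ compact subset of $L^\infty(\Lambda;\mathbb R^K)$. Their hit vectors satisfy $\langle w,b(\pi)\rangle=\mathbb E\langle\pi,s\rangle$. Thus
$$G(\delta)=\min_{\pi,\ b\in\mathcal B}\ \sup_w\ \big\{\mathbb E\langle\pi,\delta-s\rangle+\langle w,b\rangle\big\}.$$
The objective is affine and continuous in each of $(\pi,b)$ and $w$, and the first domain is compact and convex. The minimax theorem (Sion, 1958) lets us exchange the two operations. Minimizing over $\pi$ pointwise gives (1).

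The sum of $u_a-\delta_a$ over the support of $q$ is nonnegative, so $D\ge0$. Since $\delta_a\ge\max(u_a-D,0)$, we get $\delta_a\ge q_a-D$. Summing this over the other answers gives $\delta_a\le q_a+KD$. This proves Lemma 3.1.

**Step 2 (The value).** By (1), $V\le\sup\Phi$. Consider the *plug-in rule*, which makes $B$ calls and draws from $q(\hat P)$. It has $\delta_a\ge s_a-\mathbb E_P\theta(\hat P)$, so
$$0\le D(P)\le\mathbb E_P\theta(\hat P)-\theta(P)\le\mathbb E_P\|s(\hat P)-s(P)\|_2\le\|w\|_\infty/\sqrt B.\tag{4}$$
Letting $B\to\infty$ gives $V=\sup\Phi$.

**Step 3 (The two cases).** Let Assumption 3 hold. For $w\ne0$, each difference $s_a-s_k$ with $a\ne k$ is nonconstant on $\mathcal P$, so ties have probability zero. The convex set $\mathcal H$ of all hit vectors has support function $w\mapsto\mathbb E\max_as_a$. It has positive width in every direction, and hence nonempty interior.

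If $\mathcal B$ misses this interior, separation gives $w\ne0$ with $\min_{\mathcal B}\langle w,b\rangle\ge\mathbb E\max_as_a$. Every admissible labeling then has $A=\arg\max_as_a$ almost surely. Whenever weights with this last property exist, the law of large numbers shows that their weighted vote has guarantee tending to 1.

Otherwise, $\mathcal H$ contains a ball of some radius $r>0$ around a point $b_0\in\mathcal B$. Since $\theta\ge\max_as_a-1$,
$$\Phi(w)\le1+\langle w,b_0\rangle-\mathbb E\max_as_a\le1-r\|w\|_2 .$$
The function $\Phi$ is continuous and $\Phi(0)=1/K$. Its maximum is therefore attained and is less than 1. ∎

## B Geometry of Borderline Questions

Fix $w$ and a pair $(F,a)$. Write $m=m_{F,a}$ and $F^-=F\setminus\{a\}$. A direct computation gives $\theta_F-\theta_{F^-}=m/|F^-|$. On $O_{F,a}$ the support of $q$ is $F^-$ or $F$, so (3) yields
$$q_a=m_+,\qquad q_k=m_{F^-,k}-\frac{m_+}{|F^-|}\quad(k\in F^-),\qquad |m|\le|u_a|\le2|m|.\tag{5}$$

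**Lemma B.1.** *For any $F$ and $a\ne k$, if $m_{F,a}$ and $m_{F,k}$ have a common zero, then their gradients are linearly independent. Under the density hypothesis of Theorem 3.3,*
$$\Lambda(\text{some }|u_a|\le h)=O(h),\qquad\Lambda(\text{at least two }|u_a|\le h)=O(h^2).$$

*Proof.* At the barycenter of $\mathcal P$, every $m_{F,a}$ equals $1/|F|$. A function $m_{F,a}$ that has a zero is therefore nonconstant, and in that case $w\neq0$.

Suppose $m_{F,a}$ and $m_{F,k}$ have a common zero and $x\,m_{F,a}+y\,m_{F,k}$ is constant. The constant is zero, and evaluating at the barycenter gives $y=-x$. Then $x(s_a-s_k)\equiv0$, so $x=y=0$.

Now partition $\mathcal P$ according to the support $F$ of $q$. On each part, $u_a=m_{F,a}$ for all $a$. By compactness, functions with no zero, or no common zero, in $\mathcal P$ contribute nothing for small $h$. The remaining sets lie in slabs of volume $O(h)$, or in intersections of two transversal slabs, of volume $O(h^2)$. For small $h$ the density is bounded on these sets. ∎

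## C Full Proof of Theorem 3.3

Choose $\Delta_1<1/(6K)$ so small that the following hold for all pairs and all $P$. First, changing $P$ by at most $\Delta_1$ in $\ell_1$ norm changes $\sigma^2$ by at most $\zeta$. Second,
$$\mathbb E_Pe^{\beta(\xi-m)}\le e^{\beta^2(\sigma^2+\zeta)/2}\qquad\text{for }|\beta|\le16\Delta_1/\zeta.\tag{6}$$
Both are possible because $|\xi|\le2L$, the second by Taylor expansion. Implied constants below may depend on $w$ and $\zeta$.

For small $\varepsilon$, the definitions give these facts:

- Each $t_0n_j$ with $j\le J$ is a checkpoint, and all later checkpoints are multiples of $n_j$.
- The successor $N^+$ of a checkpoint $N$ is at most $(1+\zeta)N$. Also $|\mathcal N|=O(\ell)$ and $\bar N\ge1/(2\varepsilon)$.
- We have $\zeta\ell\le\lambda_N\le2\ell$ and $n_j\le5L^2\ell/\Delta_j^2$.
- The total number of calls is at most $\sum_jn_j+\bar N\le2/\varepsilon$.

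**Step 1 (Screening and drawing).** Generate all batches in advance, so that the sets $I_k$ and the level at which screening would end are independent of $U$. Call a batch of size $n_j$ *accurate* if its empirical distribution is within $\Delta_j/L$ of $P$ in $\ell_1$ norm. Hoeffding's inequality, with a union bound over sign vectors, bounds the failure probability by $2^{Kd}\varepsilon^2$. The screening and Draw batches are thus all accurate except with probability $O(\ell\varepsilon^2)$. The exceptional event adds $o(1)$ to the cost.

When these batches are accurate, $\|\hat u-u\|_\infty\le2\Delta_j$, and coordinatewise
$$(u-8\Delta_j)_+\le(\hat u-6\Delta_j)_+\le(u-4\Delta_j)_+ .$$
The right side equals $(u-8\Delta_{j+1})_+$. It is also at most $q(\hat P')$ for an accurate Draw batch at level $j$. Hence all extensions are possible. After level $j$ we have $|I_k|\ge q_k-8\Delta_j$, so the unassigned length is at most $8K\Delta_j$.

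Let $Z_j$ be the set of $P$ for which at least two answers have $|u_k|\le8\Delta_j$. Two answers can be borderline at level $j$ only if $P\in Z_j$. There are three outcomes.

- *At least two answers are still borderline at level $J$.* Then $P\in Z_J$, and each $k$ is returned with probability at least $q_k-8\Delta_J$.
- *No answer is borderline.* Then $q(P)$ and $q(\hat P')$ both have support $\{k:\hat u_k>6\Delta_j\}$. On that region $q$ is affine, so the draw is unbiased up to $O(\varepsilon^2)$.
- *Exactly one answer $a$ is borderline.* Then $P,\hat P'\in O_{F,a}$. Moreover $|m|\le8\Delta_j$, $|I_a|=(S_1)_+\le10\Delta_j$, and $\sigma^2+\zeta\le v\le\sigma^2+3\zeta$.

In Steps 2–4 we condition on accurate screening batches that lead to the third outcome. Let $Q$ be the length of the set of $y\ge0$ for which the recount with $Y=y$ accepts. If the Draw batch is accurate, then, averaging over $U$, answer $a$ is returned with probability $Q$. By (5), each $k\in F^-$ is returned with probability $m_{F^-,k}(\hat P')-Q/|F^-|$. Every output probability is therefore within $|\mathbb EQ-m_+|+O(\varepsilon^2)$ of its target.

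**Step 2 (Ballot identity).** Let $W_t=(\min_{1\le i\le t}S_i)_+$, and let $\hat m_N=S_t/t$ be the mean of $\xi$ over $N=nt$ calls. We claim that
$$\mathbb E[W_t\mid S_t]=(\hat m_N)_+.\tag{7}$$
Extend the $t$ increments periodically, with $S_0=0$. The $i$-th cyclic shift turns $W_t$ into $(\min_{i<k\le i+t}S_k-S_i)_+$. If $S_t\le0$, all these values vanish.

If $S_t>0$, put $M_i=\min_{k\ge i}S_k$. The shifted value is $(M_{i+1}-S_i)_+=M_{i+1}-M_i$. Summing over $0\le i<t$ gives $M_t-M_0=S_t$. Cyclic shifts preserve both $S_t$ and the law of the increments, which proves (7).

Letting $t\to\infty$, bounded convergence gives $\mathbb EW_\infty=m_+$.

**Step 3 (Length of the recount).** Define
$$\rho_N=(1+\zeta)\sqrt{2(\sigma^2+3\zeta)\lambda_N/N},\qquad H_N(P)=\mathbb E_P\big[(\hat m_N)_+\mathbf 1\{\hat m_N<\rho_N\}\big].$$
These depend on $P$ and the pair, but not otherwise on the screening batches. For $t\ge t_0$,
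$$(\zeta t\,r_N)^2\ge2\zeta^4t\ell/n\ge100\Delta_j^2 .$$
Suppose a recount at level $y\le10\Delta_j$ reaches a checkpoint $N\ge t_0n$ and triggers neither of its first two clauses. Then $y<W_t$ and $\hat m_N<r_N+y/t\le\rho_N$. By (7), the expected length of this set of levels is at most $H_N$.

Apart from the exceptional event of Step 1, calls made after the first $t_0$ batches therefore contribute at most
$$\sum_{N\in\mathcal N,\ N<\bar N}(N^+-N)\,H_N(P)\tag{8}$$
to the expected number of calls.

**Step 4 (Bias of the recount).** We compare $Q$ with $W_\infty$. Levels $y<W_\infty$ that are not accepted must survive until $\bar N$. By Step 3, their expected length is at most $H_{\bar N}+O(\varepsilon^2)$.

Now suppose a level $y\ge W_\infty$ is accepted at $N=nt$, and write $r=r_N$ and $\lambda=\lambda_N$. Then $y<W_t$ and $\hat m_N\ge r$. In addition, the partial sums of the later values of $\xi$ have infimum at most $-Nr$. This last event is independent of the first $N$ calls.

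Take $\beta=r/v$. Then $\beta\le\Delta_1/\sqrt\zeta$ and $\beta Nr=2\lambda\ge1$, so $x\le re^{\beta N(x-r)}$ for $x\ge r$. By (7) and (6),
$$\mathbb E[W_t\mathbf 1\{\hat m_N\ge r\}]\le r\,\mathbb Ee^{\beta N(\hat m_N-r)}\le r\,e^{-\lambda+2\lambda m/r}.$$
If $m>0$, then (6) shows that $\exp(-\frac{2m}{v}\sum\xi)$ is a supermartingale. By Ville's inequality, the later fall has probability at most $e^{-2mNr/v}=e^{-4\lambda m/r}$. If $m\le0$, we bound that probability by 1.

In both cases the product is at most $re^{-\lambda-2\lambda|m|/r}$, which is increasing in $r$. Combining this with Step 1 and $D\le\max_k(q_k-\delta_k)$ gives
$$D(P)\le O(\ell\varepsilon^2)+8\Delta_J\mathbf 1_{Z_J}+\sum_{(F,a)}\mathbf 1_{O_{F,a}}\Big(H_{\bar N}+\sum_{N\in\mathcal N}\rho_Ne^{-\lambda_N-2\lambda_N|m|/\rho_N}\Big).\tag{9}$$
Here $H_{\bar N}\le\rho_{\bar N}=O(\sqrt{\varepsilon\ell})$ and $e^{-\lambda_N}=\varepsilon^{1+\zeta}N$. Thus $D=O(\varepsilon^{1/3})$ uniformly in $P$, which proves part 1.

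**Step 5 (Averaging over questions).** Assume the density hypothesis. By (5) and Lemma B.1,
$$\Lambda(O_{F,a}\cap\{|m|\le x\})=O(x).\tag{10}$$
Put $h=\sqrt{\lambda_N/N}$ and $\rho=\rho_N$. The ratio $\rho/h$ is a fixed positive continuous function of $P$. Splitting according to whether $|\hat m_N-m|<\zeta\rho$ gives
$$H_N\le(m+\zeta\rho)\mathbf 1\{-\zeta\rho\le m\le(1+\zeta)\rho\}+\rho\,\mathbb P_P\big(|\hat m_N-m|\ge\max(\zeta\rho,|m|-\rho)\big).$$
By Chebyshev's inequality, the second term is $O\big(h/(N(h+|m|)^2)\big)$. By (10), its integral over $O_{F,a}$ is $O(1/N)=o(h^2)$.

The integral of the first term is $O(h^2)$, again by (10). To find its constant, slice parallel to $\{m=0\}$ and substitute $m=hx$. The reverse Fatou lemma shows that, as $h\to0$, the integral is at most
$$h^2\bigg((1+2\zeta)^2(1+\zeta)^2\int_{\overline O_{F,a}\cap\{m=0\}}\frac{(\sigma^2+3\zeta)f}{\|\nabla m\|}\,dS+o(1)\bigg).$$

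The domain of integration differs from $\Gamma_{F,a}$ by a set that is null for $\sigma^2dS$. Indeed, points where a second $u_k$ vanishes are null by Lemma B.1. Points of $\partial\mathcal P$ are null unless $\{m=0\}$ contains a facet of $\mathcal P$. In that case $m\ge0$ throughout $\mathcal P$, so $\xi\ge0$ and $\sigma^2=0$ on the facet.

Summing over pairs, we obtain constants $\kappa_\zeta$, tending to $\kappa(w)$ as $\zeta\to0$, such that
$$\sum_{(F,a)}\mathbb E[\mathbf 1_{O_{F,a}}H_N]\le(2\kappa_\zeta+o(1))\frac{\lambda_N}N\quad\text{uniformly over checkpoints }N\ge\ell^2.\tag{11}$$
For every checkpoint, the left side is $O(\ell/N)$.

**Step 6 (Totals).** We first integrate (9). The term with $Z_J$ gives $O(\Delta_J^3)=O(\varepsilon)$. The terms with $H_{\bar N}$ give $O(\varepsilon\ell)$. By (10), each of the $O(\ell)$ remaining terms gives $O(h^2e^{-\lambda_N}/\lambda_N)=O(\varepsilon^{1+\zeta})$. Hence $\mathbb ED=O(\varepsilon\ell)$.

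For the cost, Step 1 and Lemma B.1 show that level $j\ge2$ is reached with accurate batches with probability $O(\Delta_j^3)$. Screening, drawing and the first $t_0$ recount batches thus cost $O(\ell+\sum_jn_j\Delta_j^3)=O(\ell)$.

In (8), the checkpoints below $\ell^2$ contribute $O(\ell\log\ell)$ on average. For the others, use (11) and
$$\sum_{N<\bar N}(N^+-N)\frac{\lambda_N}N\le(1+\zeta)\int_1^{1/\varepsilon}\frac{\lambda_x+1}x\,dx=(1+\zeta)\big((\tfrac12+\zeta)\ell^2+\ell\big).$$
Therefore $\mathbb E\tau\le\big((1+\zeta)(1+2\zeta)\kappa_\zeta+o(1)\big)\ell^2$. Taking $\zeta$ small proves part 2. ∎

## D Full Proof of Theorem 3.4

For now, define $\kappa$ as the infimum of $\kappa(w)$ over $\mathcal W^\star$, and write $\ell=\log(1/\varepsilon)$. Run Algorithm 1 with $w\in\mathcal W^\star$ and accuracy parameter $\varepsilon/\ell^2$. By (1) and Theorem 3.3,
$$\limsup_{\varepsilon\to0}n^\star(\varepsilon)/\ell^2\le\kappa<\infty.\tag{12}$$

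**Step 1 (Optimal weights have positive $\kappa(w)$).** Let $w\in\mathcal W^\star$. Suppose every $m_{[K],a}$ is nonnegative on $\mathcal P$. Then the $\xi_{[K],a}$ are nonnegative and sum to 1. Making one call and returning $a$ with probability $\xi_{[K],a}(R_1,C_1)$ gives $\delta=q$. This implies $V_1=V$, contrary to hypothesis.

So some $m_{[K],a}$ is negative on an open set. Follow a segment from the barycenter to a generic interior point of that set. By Lemma B.1, the segment avoids common zeros of two such functions. The first zero along it therefore lies in some $\Gamma_{[K],k}$. This surface is relatively open in a hyperplane, and both $f$ and $\sigma^2$ are positive on it. Hence $\kappa(w)>0$.

**Step 2 (Near-optimal rules imitate $q$).** Take any sequence $\varepsilon\to0$ and rules with $G\ge V-\varepsilon$. By (1), there are weights $w_\varepsilon$ with
$$\Phi(w_\varepsilon)\ge V-2\varepsilon,\qquad\mathbb ED\le2\varepsilon.\tag{13}$$
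By Proposition 3.2, we may pass to a subsequence along which $w_\varepsilon\to w^\star\in\mathcal W^\star$. Below, $m,\xi,q,D$ refer to $w_\varepsilon$, and starred objects refer to $w^\star$.

**Step 3 (A nearby alternative).** Fix $\zeta\in(0,1)$ and $P_0\in\Gamma^\star_{F,a}$. Put $\sigma_0^2=\operatorname{Var}_{P_0}\xi^\star>0$ and $z=P_0\xi^\star/\sigma_0^2$, where the product is taken coordinatewise. Then
$$\sum z=0,\qquad\langle\xi^\star,z\rangle=1,\qquad\sum z^2/P_0=\sigma_0^{-2}.$$
Define the affine map
$$T(P)=P-(1+\zeta)\,m(P)\,z/\langle\xi,z\rangle .$$
It has determinant $-\zeta$, and $m(TP)=-\zeta m(P)$.

By continuity and the quadratic expansion of relative entropy, $P_0$ has a neighborhood $\mathcal O\subset O^\star_{F,a}$ with the following properties for small $\varepsilon$. For every $P\in\mathcal O$, both $P$ and $TP$ lie in $O_{F,a}$ and in a fixed compact subset of $\operatorname{int}\mathcal P$. Moreover,
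$$\mathrm{KL}(P\,\|\,TP)\le\frac{(1+\zeta)^3m(P)^2}{2\sigma_0^2},\qquad\sigma^\star(P)^2\le(1+\zeta)\sigma_0^2.\tag{14}$$
On that compact set, $f$ is bounded above and away from zero. A change of variables in (13) gives
$$\int_{\mathcal O}\big(D(P)+KD(TP)\big)\,d\Lambda=O(\varepsilon).\tag{15}$$
If $P\in\mathcal O$ and $x=m(P)>0$, then (5) and Lemma 3.1 give
$$\delta_a(P)\ge x-D(P),\qquad\delta_a(TP)\le KD(TP).\tag{16}$$

**Step 4 (Change of measure).** We use Wald's inequality in the form of Kaufmann et al. (2016, Lemma 1). For mutually absolutely continuous $P,P'$, an almost surely finite stopping time $\tau$, and an event $\mathcal E$ determined by time $\tau$,
$$\mathbb E_P\tau\cdot\mathrm{KL}(P\|P')\ge\mathrm{kl}\big(\mathbb P_P(\mathcal E),\mathbb P_{P'}(\mathcal E)\big).$$
Here $\mathrm{kl}$ is binary relative entropy. Its variational formula gives $\mathrm{kl}(p,p')\ge\lambda p-e^\lambda p'$ for $\lambda\ge0$.

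Let $\mathcal E$ be the event of returning $a$. For $x\ge\sqrt\varepsilon$, take $\lambda=\log(x^2/\varepsilon)$, so that $\lambda/x^2\le1/\varepsilon$. Then (14) and (16) yield
$$\mathbb E_P\tau\ge\frac{2\sigma_0^2}{(1+\zeta)^3}\bigg(\frac{\log(x^2/\varepsilon)}x-\frac{D(P)+KD(TP)}\varepsilon\bigg).\tag{17}$$

**Step 5 (Integration).** Let $\varphi\ge0$ be continuous with compact support in $\mathcal O$. Integrate (17) against $\varphi\,d\Lambda$ over $\{m\ge\sqrt\varepsilon\}$. By (15), the second fraction contributes $O(1)$. The first contributes
$$\int_{\sqrt\varepsilon}^1g_\varepsilon(x)\frac{\log(x^2/\varepsilon)}x\,dx,\qquad g_\varepsilon(x)=\int_{\{m=x\}}\frac{\varphi f}{\|\nabla m\|}\,dS .$$
The functions $g_\varepsilon$ are uniformly bounded. As $(\varepsilon,x)\to0$, they tend to $g_0=\int_{\Gamma^\star_{F,a}}\varphi f/\|\nabla m^\star\|\,dS$. The kernel $\log(x^2/\varepsilon)/x$ has total integral $\ell^2/4$, of which any fixed interval $[x_0,1]$ carries only $O(\ell)$. The displayed integral is therefore $(g_0+o(1))\ell^2/4$, and
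$$\liminf\ \ell^{-2}\int\varphi\,\mathbb E_P\tau\,d\Lambda\ \ge\ \frac1{2(1+\zeta)^4}\int_{\Gamma^\star_{F,a}}\frac{\varphi\,(\sigma^\star)^2f}{\|\nabla m^\star\|}\,dS .$$

The surfaces $\Gamma^\star_{F,a}$ are disjoint, and $O^\star_{F,a}$ meets only its own surface. Choose a compact subset of their union that carries all but $\zeta$ of (2). Cover it by finitely many neighborhoods $\mathcal O$. Sum the last inequality over subordinate functions $\varphi$ whose sum is at most 1 everywhere and equals 1 on the compact subset. Letting $\zeta\to0$ gives
$$\liminf\mathbb E\tau/\ell^2\ge\kappa(w^\star).$$

Apply this to a sequence of rules realizing $\liminf n^\star(\varepsilon)/\ell^2$. Together with (12), it shows that the limit exists and equals $\kappa=\kappa(w^\star)$. This is positive by Step 1, which proves part 1.

**Step 6 (Caps and budgets chosen in advance).** Keep the setting of Steps 2 and 3, with one fixed $P_0$, which exists by Step 1, and $\zeta=1/2$. Put $h=M\sqrt\varepsilon$. For small $\varepsilon$, the set $\{P\in\mathcal O:h\le m(P)\le2h\}$ has measure at least $c'h$, where $c'>0$ does not depend on $M$. By (15), for a large constant $M$ this set contains a $P$ with $D(P)+KD(TP)\le h/20$. By (16),
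$$\delta_a(P)\ge19h/20,\qquad\delta_a(TP)\le h/20 .$$

The one-call log-likelihood ratio of $P$ against $TP$ has size $O(h)$ and mean $O(h^2)$. Let $N_0=\lfloor c''/(\varepsilon\ell)\rfloor$ with $c''>0$ small. By Hoeffding's inequality, the log-likelihood ratio of $N_0$ calls exceeds 1 with $P$-probability at most $\varepsilon$. Hence
$$\mathbb P_P(\text{return }a,\ \tau\le N_0)\le e\,h/20+\varepsilon\le h/4 ,$$
and so $\mathbb P_P(\tau>N_0)\ge h/2$.

Any cap must therefore exceed $N_0$. If $\tau$ is chosen before sampling, its law does not depend on $P$, and $\mathbb E\tau\ge N_0h/2$. Every sequence of rules has a subsequence on which these bounds hold with positive constants. This rules out a sequence along which the constants tend to zero, and proves part 3 and the lower bound in part 2.

**Step 7 (Fixed-budget upper bound).** Use the plug-in rule with $w\in\mathcal W^\star$ and $B$ calls. Let $F$ be the support of $q(P)$, and put $g=\min_a|u_a(P)|$ and $X=\|s(\hat P)-s(P)\|_\infty$. The difference $\theta(\hat P)-\theta_F(\hat P)$ is at most $2X$, and it vanishes when $2X<g$. Since $\mathbb E_P\theta_F(\hat P)=\theta(P)$, equation (4) gives
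$$D(P)\le\mathbb E_P[2X\,\mathbf 1\{2X\ge g\}]=O\big(\min(B^{-1/2},\,B^{-3/2}g^{-2})\big).$$
The last step uses $\mathbb E_PX^3=O(B^{-3/2})$. Lemma B.1 now gives $\mathbb ED=O(1/B)$, and (1) completes part 2. ∎
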